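# Interval data minmax regret spanning trees, one threshold at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rounding all weights to 0 or 1 at a threshold turns an instance of the interval data minmax regret spanning tree problem into a simpler one. We ask whether an instance is tractable when each of its roundings is close to trivial. We solve the problem in time $2^{O(\rho\log\rho)}m^{O(1)}$, where $m$ is the number of edges and $\rho$ is the largest minmax regret of a rounding. This parameter never exceeds the minmax regret of the instance and can be arbitrarily smaller. For weights written in binary, the exponent $\rho\log\rho$ is optimal up to a constant factor under the Exponential Time Hypothesis. We also show that the problem is polynomial when the graph left undecided by each rounding has bounded treewidth and bounded degree, and NP-hard when either bound is dropped.

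*Key words:* Robust optimization; Interval data; Spanning tree; Parameterized complexity; Principal partition

## 1. Introduction

When the weights of a network are only known to lie in intervals, a common way to choose a solution is to minimize its largest possible excess over the optimum. We study this criterion for spanning trees, that is, the *robust minimum spanning tree* problem (RST for short). RST is 2-approximable [10] and strongly NP-hard [2,3]. When all intervals are $[0,1]$ it is the central tree problem [5], whose optimum value is called the *treeradius* in [13]. This case already has no approximation scheme unless P = NP [11,13], and it requires exponential time under the Exponential Time Hypothesis (ETH) [13].

Formally, an instance $\mathcal I$ consists of a connected multigraph $G=(V,E)$, with $n\ge2$ vertices and $m$ edges, and an interval $[l_e,u_e]$ with nonnegative integer endpoints for each edge $e$. A scenario $s$ gives each edge a weight $w_s(e)\in[l_e,u_e]$, and $opt(s)$ denotes the weight of a minimum spanning tree under $s$. The max regret of a spanning tree $\pi$ is $R(\pi)=\max_s\,(w_s(\pi)-opt(s))$. We look for a tree attaining $R^*=\min_\pi R(\pi)$. For $X\subseteq E$, write $\bar X=E\setminus X$, and let $s(X)$ be the scenario with weights $u_e$ on $X$ and $l_e$ on $\bar X$. It is known that $R(\pi)=u(\pi)-opt(s(\pi))$ [17], where $u(\pi)=\sum_{e\in\pi}u_e$. The *rank* $r(F)$ of an edge set $F$ is the size of a largest forest in $F$, and its *nullity* is $|F|-r(F)$. In running times, an arithmetic operation on weights counts as one step.

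Escoffier, Monnot and Spanjaard [7] studied three measures of the distance from a trivial instance. The first is the number $k$ of intervals that meet another interval, for which they solved RST in time $O(2^km\log m)$. The second is the minmax regret. They showed that bounding it makes the shortest path and bipartite perfect matching versions polynomial, and left the case of RST open. The third is treewidth together with max degree, for which they gave pseudopolynomial algorithms for the same two problems.

These measures concern the whole instance, whereas Kruskal's algorithm examines one weight level at a time. Is it then enough that they be small *at each level*? To our knowledge, this question has not been considered.

To make it precise, let $t_1<\dots<t_q$ be the distinct endpoints of the intervals, and set
$$U_j=\{e:u_e\le t_j\},\qquad L_j=\{e:l_e\le t_j\},\qquad A_j=L_j\setminus U_j,$$
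with $U_0=L_0=A_0=\emptyset$. The *threshold instance* $\mathcal I_j$ is obtained by replacing each endpoint by 0 if it is at most $t_j$, and by 1 otherwise. The *threshold graph* $G_j$ has the components of $(V,U_j)$ as vertices and $A_j$ as edge set. It may have loops and parallel edges. Let $\rho_j$ be the minmax regret of $\mathcal I_j$, and define
$$\omega=\max_j|A_j|,\qquad \rho=\max_j\rho_j .$$

Thus $\omega$ is at most the largest number of intervals through a common point. We will see that $\rho\le\min\{R^*,\omega/2\}$. Both parameters depend only on the graph and the order of the endpoints, and they can be much smaller than those of [7]. For example, double every edge of a path and give the interval $[i,i+1]$ to the $i$th pair. Then all $m$ intervals meet another one and $R^*=m/2$, while $\omega=2$ and $\rho=1$.

The answer to the question is positive for all three measures. In Section 2, we rewrite RST as an unconstrained minimization problem and solve it in time $O(m\log m+\omega2^\omega m)$. Section 3 contains the main result: RST can be solved in time $2^{O(\rho\log\rho)}m^{O(1)}$, and under ETH not in time $2^{o(\rho\log\rho)}|\mathcal I|^{O(1)}$, where $|\mathcal I|$ is the binary input length. Since $\rho\le R^*$, the algorithm covers the case left open in [7]. In Section 4, we solve RST in time $m^{O(k\Delta)}$ when all threshold graphs have treewidth at most $k$ and max degree at most $\Delta$, and show that it is NP-hard if only one of the two is bounded.

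## 2. Locally bounded number of interval intersections

We first remove the constraint that the solution be a tree. Let $\delta_j=t_{j+1}-t_j$ for $1\le j<q$, and $\delta_q=0$. For an arbitrary set $X\subseteq E$, define
$$r_j(X)=r\big(U_j\cup(L_j\cap X)\big),\qquad f_j(X)=|X\cap A_j|-r_j(X)+r_j(\bar X),$$
$$\Phi(X)=\sum_{j=1}^q\delta_jf_j(X).$$
The rank of $X\cap A_j$ in $G_j$ is $r_j(X)-r(U_j)$. Hence
$$f_j(X)=(\text{nullity of }X\cap A_j\text{ in }G_j)+(\text{rank of }A_j\setminus X\text{ in }G_j).\tag{1}$$

**Proposition 1** *We have $R^*=\min_{X\subseteq E}\Phi(X)$. If $X$ minimizes $\Phi$, then every minimum spanning tree under $s(\bar X)$ is optimal for RST.*

**Proof.** We use the classical formula
$$opt(s)=\int_0^\infty\big(n-1-r(\{e:w_s(e)\le t\})\big)\,dt,$$
which follows from Kruskal's algorithm (see for instance [6]). For $t_j\le t<t_{j+1}$, the edges of weight at most $t$ have rank $r_j(\bar X)$ under $s(X)$ and rank $r_j(X)$ under $s(\bar X)$. For $t<t_1$ and for $t\ge t_q$, the two scenarios give the same rank. Writing $d_e=u_e-l_e$, we also have $d(X)=\sum_j\delta_j|X\cap A_j|$. Therefore
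$$\Phi(X)=d(X)+opt(s(\bar X))-opt(s(X)).\tag{2}$$

If $\pi$ is a spanning tree, then $opt(s(\bar\pi))\le l(\pi)$, so (2) gives $\Phi(\pi)\le R(\pi)$.

Conversely, let $X\subseteq E$ and let $\pi$ be a minimum spanning tree under $s(\bar X)$. Then $opt(s(\bar X))=u(\pi)-d(\pi\cap X)$, and
$$\Phi(X)=u(\pi)+d(X\setminus\pi)-opt(s(X)).$$
When passing from $s(\pi)$ to $s(X)$, only the weights of $X\setminus\pi$ increase, by $d(X\setminus\pi)$ in total. So $opt(s(X))\le opt(s(\pi))+d(X\setminus\pi)$, which gives $\Phi(X)\ge R(\pi)$. Both claims follow. □

The function $\Phi$ of the instance $\mathcal I_j$ is $f_j$. Proposition 1 therefore gives
$$\rho_j=\min_{X\subseteq E} f_j(X)\qquad\text{and}\qquad\sum_j\delta_j\rho_j\le R^*.\tag{3}$$
As the endpoints are integers and $\rho_q=0$, we get $\rho\le R^*$. If $X$ is a largest forest of $G_j$, then (1) shows that $f_j(X)\le\min\{|X|,|A_j|-|X|\}$. Hence $\rho\le\omega/2$.

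**Proposition 2** *RST can be solved in time $O(m\log m+\omega2^\omega m)$.*

**Proof.** By (1), $f_j(X)$ depends only on $X\cap A_j$. Moreover, the indices $j$ for which a given edge lies in $A_j$ are consecutive. So $\Phi$ can be minimized by dynamic programming, in the manner of [4]. Set $T_0(\emptyset)=0$ and, for $Y\subseteq A_j$,
$$T_j(Y)=\delta_jf_j(Y)+\min\{T_{j-1}(Y'):Y'\subseteq A_{j-1},\ Y'\cap A_j=Y\cap A_{j-1}\}.$$
By induction, $T_j(Y)$ is the minimum of $\sum_{i\le j}\delta_if_i(X)$ subject to $X\cap A_j=Y$. Thus $T_q(\emptyset)=R^*$, and backtracking gives a minimizer of $\Phi$.

Each of the $q\le2m$ tables takes time $O(1+\omega2^\omega)$, by first grouping the sets $Y'$ according to $Y'\cap A_j$. Sorting the endpoints, maintaining the components of $(V,U_j)$ and computing the tree of Proposition 1 take time $O(m\log m)$. □

Unless P = NP, there is no such result for shortest paths: that problem is NP-hard even when the intervals are pairwise disjoint [7].

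## 3. Locally bounded minmax regret

A threshold graph with small $\rho_j$ can be large. A bundle of parallel edges has regret 1, and so does a long cycle. The former has small rank and the latter small nullity. We show that $G_j$ always splits into two parts of these kinds, and that the splits can be made consistent across thresholds.

For $U_j\subseteq Z\subseteq L_j$, let
$$a_j(Z)=r(Z)-r(U_j),\qquad b_j(Z)=|L_j\setminus Z|-r(L_j)+r(Z).$$
Thus $b_j(Z)$ is the nullity of the graph obtained from $(V,L_j)$ by contracting $Z$. The next proof uses the function that defines the principal partition of Kishi and Kajitani [12], and a standard monotonicity argument for submodular minimizers [16].

**Proposition 3** *One can compute in polynomial time sets $\emptyset=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_q=E$ such that $U_j\subseteq Z_j\subseteq L_j$ and $a_j(Z_j)+b_j(Z_j)\le2\rho_j$ for all $j\ge1$.*

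**Proof.** Up to a constant depending on $j$, the sum $a_j(Z)+b_j(Z)$ equals the submodular function $g(Z)=2r(Z)-|Z|$. Call $Z$ *$j$-optimal* if it minimizes $g$ subject to $U_j\subseteq Z\subseteq L_j$. A $j$-optimal set $Z'_j$ can be found in polynomial time [8].

By (3), there is a set $X$ with $f_j(X)=\rho_j$. Let $Z=U_j\cup(L_j\cap\bar X)$. Then $a_j(Z)\le\rho_j$ by (1). Since $r(L_j)\ge r_j(X)$, we also have
$$b_j(Z)=|X\cap A_j|-r(L_j)+r_j(\bar X)\le f_j(X)=\rho_j.$$
So every $j$-optimal set satisfies the required inequality.

Now set $Z_j=Z_{j-1}\cup Z'_j$, and assume inductively that $Z_{j-1}$ is $(j-1)$-optimal. The set $Z_{j-1}\cap Z'_j$ lies between $U_{j-1}$ and $L_{j-1}$, so $g(Z_{j-1}\cap Z'_j)\ge g(Z_{j-1})$. Submodularity then gives $g(Z_j)\le g(Z'_j)$. As $Z_j$ lies between $U_j$ and $L_j$, it is $j$-optimal. Finally, $Z_q\supseteq U_q=E$. □

We will decide whether each edge belongs to $X$ in the order in which the edges enter the sets $Z_j$. An edge already decided may still affect later thresholds, and we record its effect in a partition. An edge not yet decided may affect earlier thresholds, and we guess its effect in the form of a union of cycles. The first piece of information propagates forwards and the second backwards, as in Schützenberger's bimachines [15].

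**Proposition 4** *RST can be solved in time $2^{O(\rho\log\rho)}m^{O(1)}$.*

**Proof.** We define a sequence of triples $(U^i,Z^i,L^i)$, called *stages*, for $0\le i\le N=m+q$. Stage 0 is $(\emptyset,\emptyset,\emptyset)$. For $j=1,\dots,q$ in turn, write $Z_j\setminus Z_{j-1}=\{e_1,\dots,e_p\}$ and append the stages
$$(U_j,\ Z_{j-1}\cup\{e_1,\dots,e_h\},\ L_{j-1}),\qquad h=1,\dots,p.$$
Then append $(U_j,Z_j,L_j)$, which we call *checkpoint $j$*. All three coordinates are nondecreasing in $i$, and $|Z^i\setminus Z^{i-1}|\le1$.

For $X\subseteq E$, define:

- $\alpha_i(X)$, the partition of $V$ into the components of $(V,\,U^i\cup(Z^i\cap X))$;
- $\beta_i(X)$, the set of edges outside $Z^i$ that lie on a cycle of $(V,\,L^i\cap(Z^i\cup X))$.

Let $\mathcal A_i$ and $\mathcal B_i$ be the sets of values taken by $\alpha_i$ and $\beta_i$. The proof has three steps: (i) these sets are small; (ii) $\alpha_i$ and $\beta_i$ satisfy recurrences running in opposite directions; (iii) minimizing $\Phi$ is a shortest path problem on their values.

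*Proof of (i).* We claim that $|\mathcal A_i|\le(4\rho)!$ and $|\mathcal B_i|\le2^{6\rho}$. This is clear for $i=0$, so let stage $i$ be appended for the index $j$.

We have $U^i=U_j$ and $Z^i\subseteq Z_j$. Hence $Z^i$ has rank at most $a_j(Z_j)\le2\rho$ once $U^i$ is contracted. The edges of $Z^i$ that join distinct components of $(V,U^i)$ therefore touch at most $4\rho$ components. The partition $\alpha_i(X)$ is determined by a partition of these components, which gives the first bound.

Let $K^i$ be the graph obtained from $(V,L^i)$ by contracting $L^i\cap Z^i$. Contraction does not change which of the remaining edges are bridges. So $\beta_i(X)$ is a union of cycles of $K^i$, where a loop counts as a cycle. At checkpoint $j$, the nullity of $K^i$ is $b_j(Z_j)\le2\rho$. At any other stage $i\ge1$, the graph $K^i$ is $K^{i-1}$ or a contraction of it. So its nullity is also at most $2\rho$.

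Repeatedly delete from $K^i$ a vertex of degree at most 1, or suppress a vertex of degree 2 that carries no loop (here a loop adds 2 to the degree). This preserves the nullity and the number of unions of cycles. In the end, each component is a single loop or has minimum degree at least 3. In both cases its nullity is at least a third of its number of edges. So at most $6\rho$ edges remain, which gives the second bound.

*Proof of (ii).* For a partition $\alpha$ and an edge set $F$, let $\alpha\vee F$ be obtained by merging the classes joined by edges of $F$. With $D=X\cap(Z^i\setminus Z^{i-1})$, we claim that
$$\alpha_i(X)=\alpha_{i-1}(X)\vee(U^i\cup D),\qquad \beta_{i-1}(X)=\beta_{i-1}\big(\beta_i(X)\cup D\big).\tag{4}$$

The first identity is immediate. In the second, the right-hand side is contained in the left-hand side because $\beta_i(X)\cup D\subseteq X$. Conversely, let $C$ be a cycle in $L^{i-1}\cap(Z^{i-1}\cup X)$. It also lies in $L^i\cap(Z^i\cup X)$, so $C\setminus Z^i\subseteq\beta_i(X)$. Moreover $C\cap(Z^i\setminus Z^{i-1})\subseteq D$. Thus $C$ lies in $L^{i-1}\cap(Z^{i-1}\cup\beta_i(X)\cup D)$, which proves the other inclusion.

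Note that $\alpha_{i-1}(X)$ depends only on $X\cap Z^{i-1}$, and $\beta_i(X)$ only on $X\setminus Z^i$. Each of their values is therefore compatible with every $D\subseteq Z^i\setminus Z^{i-1}$. So (4) generates the sets $\mathcal A_i$ forwards from $\mathcal A_0$, and the sets $\mathcal B_i$ backwards from $\mathcal B_N$. Both $\mathcal A_0$ and $\mathcal B_N$ have a single element, since $Z^0=\emptyset$ and $Z^N=E$.

*Proof of (iii).* Let $\gamma(\alpha,\beta)=n-|\alpha\vee\beta|-|\beta|$, where $|\alpha\vee\beta|$ is the number of classes. Suppose that stage $i$ is checkpoint $j$. The edges of $X\cap(L_j\setminus Z_j)$ outside $\beta_i(X)$ are bridges of $Z_j\cup(L_j\cap X)$, and hence of its subset $U_j\cup(L_j\cap X)$. Deleting them from this subset leaves $U_j\cup(Z_j\cap X)\cup\beta_i(X)$. Therefore
$$r_j(X)=\gamma(\alpha_i(X),\beta_i(X))+|X\cap(L_j\setminus Z_j)|.$$
Applying this to both $X$ and $\bar X$ gives
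$$f_j(X)=|X\cap(Z_j\setminus U_j)|+|\bar X\cap(L_j\setminus Z_j)|+\gamma(\alpha_i(\bar X),\beta_i(\bar X))-\gamma(\alpha_i(X),\beta_i(X)).\tag{5}$$
For each edge $e$, set
$$c^+(e)=\sum_{j:\,e\in Z_j\setminus U_j}\delta_j,\qquad c^-(e)=\sum_{j:\,e\in L_j\setminus Z_j}\delta_j.$$

We build a layered digraph whose $i$th layer is $(\mathcal A_i\times\mathcal B_i)^2$. Take any $\alpha,\alpha'\in\mathcal A_{i-1}$, any $\beta,\beta'\in\mathcal B_i$, and any split of $Z^i\setminus Z^{i-1}$ into two possibly empty sets $D,D'$. Add an arc from the node
$$\big(\alpha,\ \beta_{i-1}(\beta\cup D),\ \alpha',\ \beta_{i-1}(\beta'\cup D')\big)$$
of layer $i-1$ to the node
$$\big(\alpha\vee(U^i\cup D),\ \beta,\ \alpha'\vee(U^i\cup D'),\ \beta'\big)$$
of layer $i$. This arc has label $D$ and cost $c^+(D)+c^-(D')$. A node $(\alpha,\beta,\alpha',\beta')$ at checkpoint $j$ has cost $\delta_j(\gamma(\alpha',\beta')-\gamma(\alpha,\beta))$. All other nodes have cost 0.

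By (4), every $X\subseteq E$ defines a path from layer 0 to layer $N$. Its labels are the sets $X\cap(Z^i\setminus Z^{i-1})$, and its nodes are
$$\big(\alpha_i(X),\beta_i(X),\alpha_i(\bar X),\beta_i(\bar X)\big).$$
By (5), its total cost is $\Phi(X)$.

Conversely, take any path from layer 0 to layer $N$, and let $X$ be the union of its labels. By forward induction from layer 0, the first and third coordinates of its nodes are $\alpha_i(X)$ and $\alpha_i(\bar X)$. By backward induction from layer $N$, the second and fourth are $\beta_i(X)$ and $\beta_i(\bar X)$. So it is the path defined by $X$.

A shortest path thus gives a minimizer of $\Phi$, and Proposition 1 gives an optimal tree. The digraph is acyclic and has $O\big(m\,((4\rho)!)^2\,2^{12\rho}\big)$ nodes and arcs, each of which is computed in polynomial time. □

The algorithm does not need to know $\rho$. If $G$ is planar, then at most $12\rho$ pairs of the $4\rho$ components in step (i) are adjacent. In that case $|\mathcal A_i|\le2^{12\rho}$, and the running time is $2^{O(\rho)}m^{O(1)}$.

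In general graphs, the factor $\log\rho$ cannot be removed under ETH. We prove this with a construction that will serve again in Section 4.

Let $H$ be a simple graph. Let $\mathcal W_1,\dots,\mathcal W_p$ be nonempty lists of connected edge sets of $H$, each set having at least two edges, and let $\mathcal W_{p+1}$ be empty. A *selection* $\sigma$ picks one edge from every set. Let $\mu_h(\sigma)$ be the rank in $H$ of the edges picked from the first $h$ lists. For $0\le h\le p$, let $H_h$ be the disjoint union of:

- the multigraph on $V(H)$ that receives two copies of every edge of $W$, for each set $W$ in the first $h$ lists;
- one cycle of length $2|W|$ for each $W\in\mathcal W_{h+1}$.

**Proposition 5** *Given $H$ and the lists, one can compute in polynomial time an instance of RST and an integer $\Gamma$ such that*
$$R^*=\Gamma+\min_\sigma\sum_{h=1}^p(2|E(H)|+1)^{p-h}\mu_h(\sigma).$$
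*Up to isolated vertices, its threshold graphs that have edges are $H_0,\dots,H_p$.*

**Proof.** Let $\lambda=2|E(H)|$ and $\theta_h=(\lambda+1)^{p-h}$ for $0\le h\le p$. Then $\theta_{h-1}>\lambda(\theta_h+\dots+\theta_p)$. Set $\tau_0=0$ and $\tau_{h+1}=\tau_h+\theta_h$.

Start from an arbitrary tree on $V(H)$ whose edges have the fixed weight $\tau_{p+1}$. For each $W\in\mathcal W_h$, take a closed walk that traverses every edge of $W$ exactly twice. Create a cycle $C_W$ on $2|W|$ new vertices, one for each position of the walk, and give its edges the interval $[\tau_{h-1},\tau_{p+1}]$. Join each new vertex, by an edge of fixed weight $\tau_h$, to the vertex of $H$ visited at that position.

The cycle $C_W$ appears as a separate component at threshold $\tau_{h-1}$, and it is folded onto its walk at threshold $\tau_h$. So the threshold graph at $\tau_h$ is $H_h$, and its coefficient in $\Phi$ is $\theta_h$.

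We claim that some minimizer $X$ of $\Phi$ omits exactly one edge of each $C_W$. Let $W\in\mathcal W_h$. We use (1) in two cases.

- Suppose that $X$ contains $C_W$, and remove one edge of $C_W$ from $X$. In every threshold graph that contains it, this edge lay on a cycle of $X$. So the nullity falls by 1, and the rank of the complement rises by at most 1. Thus $\Phi$ does not increase.
- Suppose that $X$ omits at least two edges of $C_W$, and put back all of them but one. In $H_{h-1}$, the contribution of $C_W$ falls from at least 2 to 1, because $C_W$ has length at least 4. In each of $H_h,\dots,H_p$, the value (1) rises by at most $\lambda$. Thus $\Phi$ decreases.

This proves the claim. The edges omitted by such a set $X$ define a selection $\sigma$, and every selection arises in this way.

In $H_h$, each separate cycle contributes 1 to (1). In the folded part, the omitted edges have rank $\mu_h(\sigma)$. The ends of each omitted edge are joined by the rest of its walk. Hence the edges of $X$ in the folded part have the same rank as the whole folded part, and their nullity does not depend on $\sigma$. We collect the terms independent of $\sigma$ in $\Gamma$ and apply Proposition 1. □

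**Proposition 6** *Unless ETH fails, RST with weights written in binary cannot be solved in time $2^{o(\rho\log\rho)}|\mathcal I|^{O(1)}$.*

**Proof.** In the $k\times k$ Clique problem, we are given a graph on $\{1,\dots,k\}^2$, with $k\ge2$. We ask for a map $\varphi$ such that the $k$ vertices $(i,\varphi(i))$ form a clique. Under ETH, this problem has no $2^{o(k\log k)}$ time algorithm [14, Theorem 2.4].

Let $H$ have vertices $x_1,\dots,x_k,y_1,\dots,y_k$, all edges $x_iy_j$, and the path $P=y_1y_2\cdots y_k$. Every list will contain a single set. For $i\le k$, the $i$th set is the star $\{x_iy_j:1\le j\le k\}$. Then, for each nonadjacent pair $(i,j),(i',j')$ with $i\ne i'$, we add a list containing the connected set
$$P\cup\{x_iy_h:h\ne j\}\cup\{x_{i'}y_h:h\ne j'\}.\tag{6}$$

The first $k$ edges of a selection $\sigma$ are $x_iy_{\varphi(i)}$, for some map $\varphi$. They form a forest in which the vertices $y_j$ lie in distinct components. Hence $\mu_h(\sigma)\ge\min\{h,k\}$. Equality holds for all $h$ if and only if every later edge of $\sigma$ has both ends in one component of this forest.

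No edge of $P$ has this property, and $x_iy_h$ has it exactly when $h=\varphi(i)$. So the set (6) contains such an edge if and only if $\varphi(i)\ne j$ or $\varphi(i')\ne j'$. It follows that the clique exists if and only if the instance of Proposition 5 satisfies
$$R^*=\Gamma+\sum_{h=1}^p\theta_h\min\{h,k\}.$$

This instance has size $k^{O(1)}$. Each $H_h$ consists of a multigraph on $2k$ vertices and at most one separate cycle. Taking for $X$ the edges of that cycle, (1) and (3) give $\rho\le1+(2k-1)=2k$. The assumed algorithm would therefore solve $k\times k$ Clique in time $2^{o(k\log k)}$. □

## 4. Locally bounded treewidth and max degree

We now bound the structure of the threshold graphs, whose regret may then be arbitrarily large. In this section, degrees count parallel edges and ignore loops. The hypothesis places no restriction on $G$ itself: in any graph, the intervals $[1,3],[2,4],\dots,[m,m+2]$ give threshold graphs with at most two edges. Conversely, it does not follow from the same bounds on $G$, since contraction can increase degrees.

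**Proposition 7** *Let $k,\Delta\ge1$. RST can be solved in time $m^{O(k\Delta)}$ on instances whose threshold graphs all have treewidth at most $k$ and max degree at most $\Delta$.*

**Proof.** Let $c=(k+2)\Delta$. The proof has three steps: (i) we combine decompositions of the different graphs $G_j$ into one hierarchy; (ii) we summarize a partial solution by a short signature; (iii) we minimize $\Phi$ by dynamic programming on the hierarchy.

*Step (i).* For $0\le j<q$, compute a tree decomposition of $G_j$ of width at most $k$, in time $n^{O(k)}$ [1]. Put it in nice form, with an empty root bag. For each node, consider the set of vertices that occur only in bags strictly below it. All outside neighbors of this set lie in the bag of the node.

Let $\mathcal Y_j$ consist of the nonempty sets of this kind and of the singletons. This family has the following properties:

- it contains the whole vertex set of $G_j$;
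- at most $(k+1)\Delta$ edges of $G_j$ leave any member;
- every member that is not a singleton is the disjoint union of two members.

For the last property, consider a lowest node defining the member: it is a forget node or a join node.

We regard the vertices of $G_j$ and the members of $\mathcal Y_j$ as subsets of $V$. A *piece* is a pair $(S,j)$ with $S=Y\cap K\ne\emptyset$, where $Y\in\mathcal Y_j$ and $K$ is a vertex of $G_{j+1}$. There are polynomially many pieces, and $S$ is always a union of vertices of $G_j$.

An edge of $L_j$ leaving $Y$ is an edge of $G_j$. An edge of $L_j$ leaving $K$ is a non-loop edge of $G_{j+1}$ at $K$. Hence at most $c$ edges of $L_j$ leave $S$.

*Step (ii).* Fix a piece $(S,j)$. Let $F=F(S,j)$ be the set of edges of $L_j$ with both ends in $S$. Let $B$ be the set of vertices of $S$ incident to an edge of $L_j$ leaving $S$, so that $|B|\le c$.

The *signature* of $X\subseteq F$ lists, for each $i\le j$, the two partitions of $B$ induced by the components of
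$$\big(S,\ F\cap(U_i\cup(L_i\cap X))\big)\qquad\text{and}\qquad\big(S,\ F\cap(U_i\cup(L_i\setminus X))\big).$$
Both partitions become coarser as $i$ grows. Each of the two sequences is thus described by at most $c$ merges, each given by an index and two vertices. So there are at most $(qn^2+1)^{2c}=m^{O(c)}$ signatures.

We claim that if $X,X'\subseteq F$ have the same signature, then
$$\Phi(X\cup W)-\Phi(X'\cup W)=\Phi(X)-\Phi(X')\qquad\text{for all }W\subseteq E\setminus F.\tag{7}$$
The cardinality terms of $\Phi$ are additive, so only the rank terms need to be checked.

For $i>j$, the set $S$ lies within one component of $(V,U_i)$. So the rank terms of $f_i(X\cup W)$ do not depend on $X$.

For $i\le j$, split $U_i\cup(L_i\cap(X\cup W))$ into its part inside $F$ and its part outside $F$. The first part depends only on $X$. The second depends only on $W$, and meets $S$ only at vertices of $B$. Adding the second part to the first raises the rank by an amount determined by $W$ and by the first partition of $B$ at index $i$. So $r_i(X\cup W)-r_i(X'\cup W)$ does not depend on $W$. The same argument applies to the complements, using the second partition. This proves (7).

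*Step (iii).* Call an edge *idle* if it is a loop in every threshold graph that contains it. Edges with $l_e=u_e$ lie in no threshold graph, and are therefore idle. By (1), some minimizer of $\Phi$ contains no idle edge.

Call a list of subsets of $F(S,j)$ *sufficient* if the following holds: for every $X\subseteq F(S,j)$ without idle edges, the list contains a set $X'$ such that
$$\Phi(X'\cup W)\le\Phi(X\cup W)\qquad\text{for all }W\subseteq E\setminus F(S,j).$$
By (7), a sufficient list remains sufficient if we keep, for each signature, only one set of least value $\Phi$. We compute such a reduced list for every piece, by increasing $j$ and then by increasing $|S|$. There are three cases.

- *$S$ is a single vertex of $G_0$ and $j=0$.* Take the list $\{\emptyset\}$.
- *$S$ is a single vertex of $G_j$ and $j\ge1$.* Then $(S,j-1)$ is a piece. An edge of $F(S,j)\setminus F(S,j-1)$ can only occur in graphs $G_i$ with $i\ge j$, where it is a loop. So it is idle, and the list of $(S,j-1)$ is sufficient for $(S,j)$.
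- *$S$ contains several vertices of $G_j$.* Write $S=Y\cap K$ with $Y\in\mathcal Y_j$ minimal, and split $Y$ into two members of $\mathcal Y_j$. By minimality both meet $K$, so this splits $(S,j)$ into two pieces $(S_1,j)$ and $(S_2,j)$. Let $F_0$ be the set of edges of $L_j$ between $S_1$ and $S_2$, so that $|F_0|\le c$. Form all sets $X_0\cup X_1\cup X_2$, where $X_0\subseteq F_0$ and $X_1,X_2$ come from the two lists. This list is sufficient: given $X$, replace first its part in $F(S_1,j)$ and then its part in $F(S_2,j)$.

Each list is formed and reduced in time $m^{O(c)}$. Since $G$ is connected, $(V,q-1)$ is a piece. The edges outside $F(V,q-1)=L_{q-1}$ have $l_e=u_e=t_q$, so they are idle. The list of this piece therefore contains a minimizer of $\Phi$, and Proposition 1 gives an optimal tree. □

Neither bound can be dropped, even when only two threshold graphs have edges.

**Proposition 8** *RST is strongly NP-hard in each of the following cases: (i) all threshold graphs have treewidth at most 2; (ii) all threshold graphs have max degree at most 30.*

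**Proof.** We apply Proposition 5 with $p=1$. The weights are then polynomially bounded, $H_0$ is a union of disjoint cycles, and $R^*=\Gamma+\min_\sigma\mu_1(\sigma)$.

(i) Let $Q$ be an instance of Vertex Cover with at least one edge. Let $H$ be the star with a new center $z$ and leaves $V(Q)$. Take the set $\{zx,zy\}$ for each edge $xy$ of $Q$. Since $H$ is a tree, $\mu_1(\sigma)$ is the number of distinct edges picked. So its minimum is the vertex cover number of $Q$. The graph $H_0$ consists of 4-cycles, and $H_1$ is a star with parallel edges.

(ii) Finding a minimum edge dominating set is NP-hard in graphs $H$ of max degree 3 [18]. We may assume that every component of $H$ has at least two edges. For each edge $e$, take the set formed by $e$ and the edges adjacent to it.

The edges picked by a selection $\sigma$ form an edge dominating set. A largest forest among them covers the same vertices, so it is an edge dominating set of size $\mu_1(\sigma)$. Conversely, a selection can be made inside any edge dominating set. Hence $\min_\sigma\mu_1(\sigma)$ is the edge domination number of $H$. Each edge lies in at most 5 sets, so the degrees in $H_1$ are at most $3\cdot5\cdot2=30$. □

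The instance built in case (i) has $O(|V(Q)|+|E(Q)|)$ edges. Under ETH, Vertex Cover cannot be solved in time $2^{o(|V(Q)|+|E(Q)|)}$ [9]. Since $\omega\le m$, ETH also rules out replacing $2^\omega$ by $2^{o(\omega)}$ in Proposition 2. We have no matching lower bound for Proposition 7, and we leave open whether RST is fixed parameter tractable in $k+\Delta$.
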